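# On the Limits of Learning Attacks from Grounded Labellings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In abstract structure learning, one observes grounded labellings of sub-graphs of an unknown argumentation graph and looks for attacks that explain them. We determine how well this can be done in polynomial time, for noise-free labellings and arbitrary distributions. If the source is acyclic, a graph reproducing almost all labellings can be learnt efficiently. If the source is one attack away from being acyclic, then for every fixed $\varepsilon>0$ it is NP-hard to find a graph that gets more than a fraction $1/3+\varepsilon$ of the labels right. In comparison, $1/3-1/(3s)$ is trivial to reach when every labelling expresses at least $s$ arguments. The learner may also be allowed to return any Boolean circuit instead of a graph. Then exceeding $1/3$ by an inverse polynomial, and predicting almost all labellings exactly, are both equivalent to polynomial-time PAC learning of DNF formulas.

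**Keywords.** Probabilistic Abstract Argumentation; Structure Learning; Inapproximability; PAC Learning.

## 1. INTRODUCTION

An observer of repeated debates can often see which arguments were raised and how they fared, without being told which arguments attack which. Riveret and Governatori [18] formalised the resulting induction problem: given grounded labellings drawn from an unknown source graph, find a graph that maximises an explanatory measure, such as the expected fraction of correct labels. Their algorithm succeeds almost surely when every labelling has positive probability. This guarantee relies on waiting for labellings that express only one or two arguments, and these may be exponentially rare. It leaves open how much of a stream can be explained with polynomial resources.

We answer this question for noise-free labellings and arbitrary distributions.

- If the source is acyclic and has $n$ arguments, a polynomial-time algorithm uses $O(n^2/\varepsilon)$ observations and returns, with high probability, a graph reproducing all but a fraction $\varepsilon$ of the stream (Theorem 2).
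- If the source is acyclic only after one attack is deleted, it is NP-hard to find a graph with more than a fraction $1/3+\varepsilon$ of correct labels, for every fixed $\varepsilon>0$ (Theorem 3). Graphs that ignore the data already reach $1/3-1/(3s)$ when at least $s$ arguments are always expressed (Theorem 1).
- Suppose that any circuit may be returned. If formulas in disjunctive normal form (DNF) are PAC learnable in polynomial time, then almost all labellings of any source can be predicted exactly in polynomial time. If they are not, no polynomial-time learner can guarantee even $1/3+1/\mathrm{poly}(n)$ (Theorem 4).

Whether DNF is learnable was asked by Valiant [21]. The answer is negative under an assumption on refuting random formulas [6], and under subexponential hardness of learning with errors [22]. Without any such assumption, we obtain predictors of any fixed accuracy in time $2^{\tilde O(n^{1/3})}$.

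Several works have pursued the induction of attacks. Riveret [17] learns from labellings of statements, and Kido and Liao [13] use Bayesian inference. Niskanen et al. [15] study the synthesis of graphs from examples of extensions, while Bengel et al. [3] represent all graphs consistent with given labellings by constraints. The closest complexity result is due to Mumford et al. [14]: under complete semantics, consistency is NP-complete for two-valued data but polynomial for three-valued labellings. Our results show that this tractability is lost, even approximately, for grounded labellings. To our knowledge, neither an approximation threshold nor a classification of distribution-free learnability was known for the problem of [18].

Our proofs borrow several ideas. The algorithm for acyclic sources is greedy in the manner of Rivest [19]. The NP-hardness proof adapts Håstad's test for linear equations [10], and uses the Cauchy–Schwarz method of multiparty communication complexity [2]. Khot and Saket [12] proved a comparable hardness result for weak learning by DNF hypotheses with few terms. Our hypotheses are arbitrary graphs, which can simulate circuits, so a different soundness argument is needed. The reduction to DNF learning passes through one-sided learning of conjunctions, which is known to be at least as hard as learning DNF [11]. We prove the reverse reduction that we need by grouping examples, as in multiple-instance learning [4], and by boosting with truncated weights [8].

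Section 2 recalls the argumentation setting and Section 3 states the problem. Section 4 treats acyclic sources, Section 5 sources with cycles, and Section 6 prediction by arbitrary circuits.

## 2. PROBABILISTIC ABSTRACT ARGUMENTATION

We use Dung's graphs [9] with the labellings of [18].

**Definition 1 (Argumentation graph).** *An argumentation graph $\mathcal G=\langle\mathcal A,\rightsquigarrow\rangle$ consists of a finite set of arguments and a binary attack relation on it. It is* nearly acyclic *if deleting at most one attack leaves no directed cycle.*

**Definition 2 (Grounded labelling).** *Let $S\subseteq\mathcal A$ be a non-empty set of* expressed *arguments. A set $I\subseteq S$* defends *$A\in S$ if every attacker of $A$ in $S$ is attacked by a member of $I$. Let $I$ be the least subset of $S$ containing every argument that it defends. The labelling $L_{\mathcal G}(S)$ assigns $\mathsf{in}$ to the members of $I$, $\mathsf{out}$ to the members of $S$ that they attack, $\mathsf{un}$ to the rest of $S$, and $\mathsf{off}$ to $\mathcal A\setminus S$.*

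We use the following standard facts. An expressed argument is $\mathsf{in}$ iff all its expressed attackers are $\mathsf{out}$, and it is $\mathsf{out}$ iff one of them is $\mathsf{in}$. If every expressed argument has an expressed attacker, all are $\mathsf{un}$. If $\mathcal G$ is acyclic, none is $\mathsf{un}$.

For any labelling $L$, let $\mathsf{on}(L)$ be the set of arguments not labelled $\mathsf{off}$. We always assume that it is non-empty.

**Definition 3 (Source).** *A graph $\mathcal G$ is a* source *of a distribution $P$ of labellings if $L=L_{\mathcal G}(\mathsf{on}(L))$ for every $L$ in the support of $P$.*

A *stream* consists of independent draws from $P$. No independence is assumed amongst the arguments within a draw. For a list $\mathcal O$ of labellings, possibly with repetitions, $P_{\mathcal O}$ denotes its empirical distribution.

## 3. PROBLEM SETTING

**Definition 4 (Predictor).** *A predictor is a Boolean circuit $H$ mapping each non-empty $S\subseteq\mathcal A$ to a labelling whose expressed arguments are those of $S$.*

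A graph $\mathcal X$ is identified with the predictor $S\mapsto L_{\mathcal X}(S)$. We use two measures:

$$M(H,P)=\mathbb E_{L\sim P}\,\frac{|\{A\in\mathsf{on}(L):H(\mathsf{on}(L))(A)=L(A)\}|}{|\mathsf{on}(L)|},$$

$$M^{=}(H,P)=\Pr_{L\sim P}\,[H(\mathsf{on}(L))=L].$$

The first is the expected explanatory utility of [18]. The second counts only labellings that are entirely correct. Thus $M^=\le M$, and both equal $1$ at a source.

**Given** a set $\mathcal A$ of $n$ arguments, and a list or a stream of labellings with an unknown source,

**find** a graph on $\mathcal A$ (Sections 4 and 5), or a predictor (Section 6), whose measure is as large as possible.

One of the three predictors that give every expressed argument the same label has $M\ge1/3$. Graphs come close to this baseline.

**Theorem 1 (Baseline).** *There are three graphs, depending only on $\mathcal A$, with the following property. If every labelling in the support of $P$ expresses at least $s$ arguments, one of them has $M\ge 1/3-1/(3s)$.*

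*Proof.* The graph without attacks labels every expressed argument $\mathsf{in}$. The graph consisting of all self-attacks labels every expressed argument $\mathsf{un}$. For the third graph, order $\mathcal A$ and let each argument attack all later ones. It labels every expressed argument but the first $\mathsf{out}$. So every expressed argument but the first is correctly labelled by one of the three graphs, and their measures sum to at least $1-1/s$. □

## 4. LEARNING ACYCLIC GRAPHS

An acyclic explanation can be built one argument at a time.

**Algorithm 1** (Learning from an acyclic source).

1. Read $m$ labellings. Start with no attacks and $W=\emptyset$.
2. While $W\ne\mathcal A$:
   - For each $A\notin W$, let $K(A)$ be the set of $B\in W$ such that no observation labels both $A$ and $B$ $\mathsf{in}$.
   - Choose $A\notin W$ such that every observation labelling $A$ $\mathsf{out}$ labels some member of $K(A)$ $\mathsf{in}$.
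   - Add $B\rightsquigarrow A$ for every $B\in K(A)$, and add $A$ to $W$.
3. Return the resulting graph $\mathcal X$.

**Theorem 2 (Acyclic sources).** *If $P$ has an acyclic source, Algorithm 1 returns in time $O(mn^3)$ an acyclic graph reproducing all $m$ observations. If $m\ge(n^2+\ln(1/\delta))/\varepsilon$, then $M^=(\mathcal X,P)\ge1-\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Let $A$ be the first argument outside $W$ in a topological order of the source. Its true attackers belong to $W$ and are never $\mathsf{in}$ together with $A$. They therefore belong to $K(A)$, so $A$ is a valid choice and the loop never gets stuck.

The graph $\mathcal X$ is acyclic by construction. Consider an observation, which contains no label $\mathsf{un}$. An argument labelled $\mathsf{out}$ has an attacker in $\mathcal X$ labelled $\mathsf{in}$. An argument labelled $\mathsf{in}$ has no such attacker, so all its expressed attackers are $\mathsf{out}$. By induction along the order of insertion, $\mathcal X$ reproduces the observation.

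There are $n$ iterations, each of cost $O(mn^2)$. Finally, a fixed graph with $M^=<1-\varepsilon$ reproduces $m$ draws with probability at most $e^{-\varepsilon m}$. A union bound over the $2^{n^2}$ graphs concludes the proof, as in [5]. □

## 5. LEARNING GRAPHS WITH CYCLES

We now show that one more attack makes it NP-hard to improve appreciably on the baseline. There are two obstacles. First, every argument displays its label, so a reduction must produce complete observations without knowing the attacks. Second, a hypothesis may use attacks unrelated to the intended source. Rings overcome the first obstacle, and a randomised naming of arguments overcomes the second.

**Definition 5 (Ring).** *A* ring *of order $k$ has $4k+4$ disjoint layers of arguments, numbered from $1$ in the cyclic order*

$$\{p_1\},\{p_2\},\{p_3\},\mathcal B_1,\mathcal C_1,\dots,\mathcal B_k,\mathcal C_k,\{p_4\},\mathcal B_{k+1},\mathcal C_{k+1},\dots,\mathcal B_{2k},\mathcal C_{2k}.$$

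*Attacks go only from a layer to the next. Those from $\mathcal B_j$ to $\mathcal C_j$ are arbitrary, and all the others are present.*

A ring is nearly acyclic, since every cycle uses $p_1\rightsquigarrow p_2$. The layer $\mathcal C_j$ has an odd number when $j\le k$, and an even number when $j>k$.

Consider a set $S$ that meets every layer and contains exactly one argument of each $\mathcal C_j$. We say that $S$ *opens* $j$ if this argument has no attacker in $S$. The set $S$ has

- *type 0* if it opens no index;
- *type 1* if it opens some index, and only indices $j\le k$;
- *type 2* if it opens some index, and only indices $j>k$.

We also define three labellings with expressed set $S$. The labelling $\Lambda_0(S)$ makes all of $S$ $\mathsf{un}$. The labelling $\Lambda_1(S)$ makes the odd layers $\mathsf{in}$ and the even layers $\mathsf{out}$, and $\Lambda_2(S)$ does the reverse. These labellings can be written down without knowing the attacks. Each expressed argument receives three different labels from them.

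**Lemma 1 (Labellings of rings).** *If $S$ has type $y$ in a ring $\mathcal G$, then $L_{\mathcal G}(S)=\Lambda_y(S)$.*

*Proof.* For type 0, every expressed argument has an expressed attacker, so all are $\mathsf{un}$.

For type 1, let $j$ be an open index. The only expressed argument of the odd layer $\mathcal C_j$ is $\mathsf{in}$. Suppose that all expressed arguments of some odd layer are $\mathsf{in}$. Since no index above $k$ is open, each expressed argument of the next layer is attacked by one of them, and is $\mathsf{out}$. Hence all expressed arguments of the following layer are $\mathsf{in}$. Going round the ring gives $\Lambda_1(S)$. Type 2 is symmetric. □

**Example 1.** Take $k=1$, $\mathcal B_j=\{b_j,b_j'\}$ and $\mathcal C_j=\{c_j\}$, where $b_j$ attacks $c_j$ and $b'_j$ does not. Express $p_1,\dots,p_4,c_1,c_2$ and two further arguments. With $b_1,b_2$, all expressed arguments are undecided. With $b_1',b_2$, the justified arguments are $p_1,p_3,c_1,b_2$. With $b_1,b_2'$, they are $p_2,b_1,p_4,c_2$.

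### 5.1 Three distributions that are hard to separate

An instance of *Label Cover* consists of a bipartite multigraph with sides $U,W$, alphabets $\Sigma,\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e=(u,w)$. An assignment $\ell$ sends $U$ to $\Sigma$ and $W$ to $\Gamma$. It satisfies $e$ if $\pi_e(\ell(u))=\ell(w)$.

We use the following consequence of [1, 16]. For every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where no assignment satisfies more than a fraction $\delta$.

The next lemma uses Håstad's Fourier analysis [10]. Its noise is bounded, so that $y$ can always be recovered in the positive case. This is what makes our observations noise-free.

**Lemma 2 (Triples).** *Fix $\eta>0$. Given a finite set $V$ and distributions $\nu_0,\nu_1,\nu_2$ on $V^3$, presented as three lists of equal length, it is NP-hard to distinguish the following cases.*

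- *Yes: some $\sigma:V\to\mathbb Z_6$ satisfies $\sigma(v_1)+\sigma(v_2)+\sigma(v_3)\in\{2y,2y+1\}$ for every $y$ and every $(v_1,v_2,v_3)$ in the support of $\nu_y$.*
- *No: for all $\chi_1,\chi_2,\chi_3:V\to[0,1]$, the three numbers $J_y=\mathbb E_{v\sim\nu_y}\prod_i\chi_i(v_i)$ differ pairwise by at most $\eta$.*

*Proof.* Start from Label Cover with $\delta=\eta^2/8$. Let $V$ be the disjoint union of $W\times\mathbb Z_6^\Gamma$ and $U\times\mathbb Z_6^\Sigma$. To sample $\nu_y$, choose independently and uniformly an edge $e=(u,w)$, $f\in\mathbb Z_6^\Gamma$, $g\in\mathbb Z_6^\Sigma$ and $\xi\in\{0,1\}^\Sigma$. Put

$$g'(a)=2y+\xi(a)-f(\pi_e(a))-g(a)\qquad(a\in\Sigma),$$

and output $((w,f),(u,g),(u,g'))$. All outcomes can be listed in polynomial time.

If $\ell$ satisfies every edge, set $\sigma(w,f)=f(\ell(w))$ and $\sigma(u,g)=g(\ell(u))$. The three values sum to $2y+\xi(\ell(u))$, as required.

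Now suppose that no assignment satisfies more than a fraction $\delta$. Write $F_w=\chi_1(w,\cdot)$, $G_u=\chi_2(u,\cdot)$ and $G'_u=\chi_3(u,\cdot)$. Expand these functions in the characters $g\mapsto\omega^{\alpha\cdot g}$, where $\omega=e^{2\pi\mathrm i/6}$. By Parseval's identity, the squared moduli of the coefficients of each function sum to at most $1$.

For $\alpha\in\mathbb Z_6^\Sigma$, let $|\alpha|$ be the size of its support, and define $(\pi_e\alpha)(b)=\sum_{a:\pi_e(a)=b}\alpha(a)$. Averaging over $f,g,\xi$ gives

$$J_y=\mathbb E_e\sum_\alpha\widehat F_w(\pi_e\alpha)\,\widehat G_u(\alpha)\,\widehat G'_u(\alpha)\;\omega^{2y\sum_a\alpha(a)}\prod_a\frac{1+\omega^{\alpha(a)}}2 .$$

If $\pi_e\alpha=0$, then $\sum_a\alpha(a)=0$, and the term does not depend on $y$. The last product has modulus at most $(3/4)^{|\alpha|/2}$. By Cauchy–Schwarz, and since $(3/4)^j\le2/j$ for $j\ge1$,

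$$|J_y-J_{y'}|\le2\sqrt{2R},\qquad\text{where}\quad R=\mathbb E_e\sum_{\alpha:\,\pi_e\alpha\ne0}\frac{|\widehat F_w(\pi_e\alpha)|^2\,|\widehat G_u(\alpha)|^2}{|\alpha|}.$$

To bound $R$, choose an assignment at random. Each $u$ selects $\alpha$ with probability $|\widehat G_u(\alpha)|^2$, and then a uniform element of its support. Each $w$ does the same with $\beta$ and $|\widehat F_w(\beta)|^2$. Cases left unspecified receive arbitrary values.

If $\beta=\pi_e\alpha\ne0$, every element of the support of $\beta$ has a preimage in the support of $\alpha$. The edge is then satisfied with probability at least $1/|\alpha|$. Hence $R\le\delta$, and $|J_y-J_{y'}|\le\eta$. □

### 5.2 Hiding the triples

Lemma 2 only concerns tests that examine each member of a triple separately. An attack can examine two arguments together. We therefore give the members of a triple random names, which are meaningful only in combination with a common key.

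Let $q$ be the least prime with $q\ge\max(|V|,1/\eta)$. Adding elements of probability zero, we identify $V$ with $\mathbb F_q$. Let $T=\mathbb F_q^4$, and let $Z$ be the set of affine maps from $T$ to $\mathbb F_q$.

Define a distribution $D_y$ on $Z^3\times T$ as follows. Draw $v\sim\nu_y$ and a uniform $t\in T$. Then draw $z_1,z_2,z_3$ independently and uniformly subject to $z_i(t)=v_i$. We write $z=(z_1,z_2,z_3)$ and $z(t)=(z_1(t),z_2(t),z_3(t))$.

**Lemma 3 (Hiding).** *In the No case of Lemma 2, let*

$$\varphi(z,t)=a(z)\,c_1(z_1,t)\,c_2(z_2,t)\,c_3(z_3,t),$$

*where all factors take values in $\{0,1\}$. Then $|\mathbb E_{D_y}\varphi-\mathbb E_{D_{y'}}\varphi|\le2\sqrt\eta$ for all $y,y'$.*

*Proof.* In this proof, $z,t,t',v,v'$ are uniform. The density of $D_y$ with respect to the uniform distribution is $q^3\nu_y(z(t))$. Put $\theta=q^3(\nu_y-\nu_{y'})$. For all $[0,1]$-valued $\chi_i$,

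$$|\theta|\le q^3,\qquad\mathbb E_v|\theta(v)|\le2,\qquad\Big|\mathbb E_v\,\theta(v)\prod_i\chi_i(v_i)\Big|\le\eta. \tag{1}$$

Let $K(z,t)=\theta(z(t))\prod_ic_i(z_i,t)$. The difference to be bounded is $\Delta=\mathbb E_z[a(z)\,\mathbb E_tK(z,t)]$. By Cauchy–Schwarz,

$$\Delta^2\le\mathbb E_{t,t'}\,\mathbb E_z\,K(z,t)K(z,t').$$

The pairs with $t=t'$ contribute at most $q^{-4}\,\mathbb E_v\theta(v)^2\le2/q\le2\eta$.

Fix $t\ne t'$. Then $v=z(t)$ and $v'=z(t')$ are independent and uniform. Given both, the maps $z_i$ remain independent, and the law of $z_i$ depends only on $(v_i,v_i')$. Define

$$\chi_i^{v'}(v_i)=\mathbb E\,[\,c_i(z_i,t)\,c_i(z_i,t')\mid z_i(t)=v_i,\ z_i(t')=v_i'\,]\in[0,1].$$

By (1),

$$\mathbb E_z\,K(z,t)K(z,t')=\mathbb E_{v'}\Big[\theta(v')\;\mathbb E_v\,\theta(v)\prod_i\chi_i^{v'}(v_i)\Big]\le2\eta .$$

Therefore $\Delta^2\le4\eta$. □

### 5.3 The threshold

**Theorem 3 (Inapproximability).** *Fix $\varepsilon>0$ and an integer $r\ge1$. Given a list $\mathcal O$ of labellings, each expressing exactly $580r$ arguments, it is NP-hard to distinguish the following cases.*

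- *Yes: $P_{\mathcal O}$ has a source that becomes acyclic when $r$ attacks are deleted.*
- *No: every graph $\mathcal X$ has $M(\mathcal X,P_{\mathcal O})\le1/3+\varepsilon$ and $M^=(\mathcal X,P_{\mathcal O})\le3^{-r}+\varepsilon$.*

*Proof.* Put $s=580r$, and choose a constant $\eta>0$ such that $\tau=2^{s^2}\sqrt\eta$ satisfies $r\tau\le\varepsilon$. We reduce from Lemma 2.

*Construction.* Enumerate as $x^1,\dots,x^{72}$ the triples in $\mathbb Z_6^3$ with sum $2$ or $3$, and as $x^{73},\dots,x^{144}$ those with sum $4$ or $5$. Take the layers of a ring of order $72$, with

$$\mathcal B_j=\{b_{j,i,\zeta}:i\in\{1,2,3\},\ \zeta\in Z\},\qquad\mathcal C_j=\{c_{j,t}:t\in T\}.$$

Let $S(z,t)$ consist of $p_1,\dots,p_4$, all the arguments $b_{j,i,z_i}$, and all the arguments $c_{j,t}$. It has $4+432+144=580$ members.

Use $r$ disjoint copies of these layers. To generate an observation, proceed independently in each copy: draw a uniform $y\in\{0,1,2\}$, draw $(z,t)\sim D_y$, and label the copy by $\Lambda_y(S(z,t))$. This experiment has polynomially many equally likely outcomes, and $\mathcal O$ lists them.

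*Yes case.* In every copy, complete the ring by declaring

$$b_{j,i,\zeta}\rightsquigarrow c_{j,t}\quad\text{iff}\quad\sigma(\zeta(t))\ne x^j_i .$$

Then $S(z,t)$ opens $j$ iff $x^j=(\sigma(z_1(t)),\sigma(z_2(t)),\sigma(z_3(t)))$. On the support of $D_y$, the latter triple has sum $2y$ or $2y+1$. So $S(z,t)$ has type $y$. By Lemma 1, the union of the $r$ rings is a source.

*No case.* Fix any graph $\mathcal X$. The *role* of an argument consists of its copy and its name without the index $\zeta$ or $t$. There are $s$ roles, and every observation expresses exactly one argument in each role.

The *pattern* of an observation is the graph that $\mathcal X$ induces on the roles through these arguments. There are at most $2^{s^2}$ patterns. The pattern determines the label that $\mathcal X$ predicts for each role.

Fix a pattern, and fix the draws in all copies but one. In the remaining copy, the argument occupying a given role depends on a single $z_i$, on $t$ alone, or on nothing. The pattern occurs iff one condition holds for each ordered pair of roles. Each condition therefore depends only on $z$, or only on one pair $(z_i,t)$. Hence the indicator of the pattern has the form required by Lemma 3.

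Sum the bound of Lemma 3 over the patterns, and average over the other copies. It follows that changing $y$ in one copy changes the law of the pattern by at most $\tau$ in total variation. Conditional on any vector $\mathbf y\in\{0,1,2\}^r$, this law is thus within $r\tau$ of the law conditional on $\mathbf y=\mathbf 0$. Consequently, the joint law of $\mathbf y$ and the pattern is within $r\tau\le\varepsilon$ of a law under which $\mathbf y$ is uniform and independent of the pattern.

The observed label of a role is a bijective function of the value $y$ of its copy. Under independence, each role is therefore predicted correctly with probability $1/3$, and all roles with probability at most $3^{-r}$. Both measures are expectations of $[0,1]$-valued functions of $\mathbf y$ and the pattern, which gives the two bounds. □

**Corollary 1.** *Fix $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a graph with $M>1/3+\varepsilon$ for every list with a nearly acyclic source. Unless $\mathrm{RP}=\mathrm{NP}$, no randomised polynomial-time algorithm does so with probability at least $2/3$, whether from the list or from a stream.*

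*Proof.* Run the algorithm, within its time bound, on an instance of Theorem 3 with $r=1$. A stream is simulated by sampling the list. Compute the measure of the output, and accept iff it exceeds $1/3+\varepsilon$. No-instances are never accepted. □

On the lists of Theorem 3, the baseline achieves $1/3-1/(1740r)$. Thus $1/3$ is the exact threshold as the number of expressed arguments grows.

## 6. LEARNING TO PREDICT LABELLINGS

Theorem 3 exploits the requirement that the output be a graph. We now remove this requirement.

Recall that DNF is *PAC learnable in polynomial time* if there is an algorithm with the following guarantee [21]. Let $f$ be a DNF with at most $k$ terms on $d$ variables, and let $D$ be any distribution. From independent examples $(x,f(x))$ with $x\sim D$, the algorithm returns a circuit of error at most $\varepsilon$, with probability at least $1-\delta$, in time $\mathrm{poly}(d,k,1/\varepsilon,1/\delta)$.

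Grounded labels may require long derivations, and an observation does not reveal the order of the steps. We show that a DNF learner can nevertheless reconstruct a usable derivation.

### 6.1 Derivation rules

A *fact* is a pair $(A,\mathsf{in})$ or $(A,\mathsf{out})$. A *state* consists of an expressed set $S$ and some recorded facts. We encode it by three bits for each argument $A$:

- $e_A$ says that $A\in S$;
- $i_A$ says that $(A,\mathsf{in})$ is recorded;
- $o_A$ says that $A\notin S$ or that $(A,\mathsf{out})$ is recorded.

A state is *sound* if its recorded facts hold in $L_{\mathcal G}(S)$. It is *finished* if, in addition, all facts that hold are recorded. The source $\mathcal G$ defines at most $2n^2$ rules, each with a conjunction as its premise:

$$e_A\wedge\bigwedge_{B\rightsquigarrow A}o_B\ \Rightarrow\ (A,\mathsf{in}),\qquad\qquad e_A\wedge i_B\ \Rightarrow\ (A,\mathsf{out})\quad\text{for }B\rightsquigarrow A.$$

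**Lemma 4 (Progress).** *In a sound state, every rule with a true premise has a true conclusion. If the state is unfinished, one such rule has an unrecorded conclusion.*

*Proof.* The first claim follows from the facts recalled in Section 2. For the second, suppose that no rule yields a new fact, and let $I$ be the set of arguments recorded $\mathsf{in}$. Every expressed argument attacked by $I$ is recorded $\mathsf{out}$. So $I$ contains every argument that it defends. By Definition 2, it contains all arguments labelled $\mathsf{in}$, and the state is finished. □

### 6.2 Learning one rule

**Lemma 5 (Weak separation).** *Assume that DNF is PAC learnable in polynomial time. Let $Q^+,Q^-$ be explicitly given distributions on $\{0,1\}^N$. Suppose that some unknown conjunction $\kappa$ has probability at least $\beta$ under $Q^+$ and probability $0$ under $Q^-$. Then one can find a circuit $h$ of size $\mathrm{poly}(N/\beta)$ with*

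$$\mathbb E_{Q^+}h-\mathbb E_{Q^-}h\ge\alpha,$$

*where $\alpha=1/\mathrm{poly}(N/\beta)$ depends only on $N$ and $\beta$. The algorithm is randomised, and polynomial in the input length and $1/\beta$.*

*Proof.* Fix $c$ such that the DNF learner, with $\varepsilon=\delta=1/10$, takes at most $(kN)^c$ steps on $k\ge2$ terms and $kN$ variables. Choose $k=\mathrm{poly}(N/\beta)$ with $(kN)^c(1-\beta)^k\le1/10$.

Generate examples by tossing a fair coin. On heads, draw $k$ independent points from $Q^+$ and label the tuple $1$. On tails, draw them from $Q^-$ and label the tuple $0$. The label differs from the DNF $\kappa(x_1)\vee\dots\vee\kappa(x_k)$ with probability at most $(1-\beta)^k$.

Run the learner within its time bound. With probability at least $9/10$, all its examples agree with this DNF. So, with probability at least $4/5$, it returns a circuit $g$ with error at most $1/10$ against the DNF, and hence at most $1/5$ against the coin. For such a circuit,

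$$\mathbb E_{(Q^+)^k}\,g-\mathbb E_{(Q^-)^k}\,g\ge1/2 .$$

Choose a uniform position in the tuple. Fix the earlier positions by draws from $Q^+$ and the later ones by draws from $Q^-$. Let $h$ be $g$ as a function of the remaining position. By telescoping, the advantage $\mathbb E_{Q^+}h-\mathbb E_{Q^-}h$ has expectation at least $1/(2k)$. As it is at most $1$, it is at least $\alpha=1/(4k)$ with probability at least $1/(4k)$.

The advantage can be computed exactly. Repeating the procedure therefore makes the failure probability exponentially small. □

A rule used in a derivation must not introduce false facts. The next lemma removes all errors on the negative side.

**Lemma 6 (One-sided separation).** *Assume that DNF is PAC learnable in polynomial time. Let $Y^+,Y^-$ be multisets in $\{0,1\}^N$ of total size at most $m$. Suppose that some conjunction rejects all of $Y^-$ and accepts at least $\gamma m$ members of $Y^+$. Then one can find, in randomised time $\mathrm{poly}(N,m,1/\gamma)$, a circuit of size $\mathrm{poly}(N,1/\gamma,\log m)$ that rejects all of $Y^-$ and accepts at least $\gamma m/2$ members of $Y^+$.*

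*Proof.* If $Y^-$ is empty, return the constant $1$. Otherwise take $\alpha$ from Lemma 5 with $\beta=\gamma/2$, and put $\lambda=\ln(1+1/\lceil4/(\alpha\gamma)\rceil)\le\alpha\gamma/4$.

We maintain a sum $F$ of Boolean circuits, initially $0$. We stop and return the test

$$F(x)>\max_{x'\in Y^-}F(x')$$

as soon as it accepts $\gamma m/2$ members of $Y^+$. This test always rejects $Y^-$.

Let $\psi(u)=e^u$ for $u\le0$ and $\psi(u)=1+u$ for $u\ge0$. Its derivative $\min(1,e^u)$ is $1$-Lipschitz. Define

$$\Theta=\ln\sum_{x'\in Y^-}e^{\lambda F(x')},\qquad u(x)=\Theta-\lambda F(x),\qquad\Phi=\frac1m\sum_{x\in Y^+}\psi(u(x)).$$

Let $Q^-$ be proportional to $e^{\lambda F}$ on $Y^-$, and let $Q^+$ be proportional to $\psi'(u)$ on $Y^+$. These weights are rational.

Suppose that we have not stopped. Then at least $\gamma m/2$ members of $Y^+$ satisfy the conjunction and fail the test. They have $u(x)\ge0$, and hence weight $1$. So the conjunction has probability at least $\gamma/2$ under $Q^+$, and

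$$\rho=\frac1m\sum_{x\in Y^+}\psi'(u(x))\in[\gamma/2,1].$$

Apply Lemma 5, and add the resulting circuit $h$ to $F$. The increase of $\Theta$ is $\ln\mathbb E_{Q^-}e^{\lambda h}$. It lies in $[0,\lambda]$, and by Hoeffding's lemma it is at most $\lambda\,\mathbb E_{Q^-}h+\lambda^2/8$. Each $u(x)$ thus moves by at most $\lambda$, and the change in $\Phi$ is at most

$$\rho\Big(\lambda\,\mathbb E_{Q^-}h+\frac{\lambda^2}8-\lambda\,\mathbb E_{Q^+}h\Big)+\frac{\lambda^2}2\ \le\ -\frac{\lambda\alpha\gamma}2+\frac{5\lambda^2}8\ \le\ -\lambda^2 .$$

Initially $\Phi\le1+\ln m$, and always $\Phi\ge0$. We therefore stop within $(1+\ln m)/\lambda^2$ rounds, which gives the bounds on size and time. □

### 6.3 The equivalence

**Algorithm 2** (Learning a predictor).

1. Read $m$ labellings, and give each the state with no recorded facts. Put $\gamma=\varepsilon/(4n^2)$, and start an empty list of rules.
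2. While more than $\varepsilon m/2$ states are unfinished:
   - For each fact $\phi$, let $Y^+$ contain the states of the observations where $\phi$ is true but unrecorded. Let $Y^-$ contain the states of those where $\phi$ is false. Run Lemma 6 within its time bound.
   - Select a fact $\phi$ and an output $h$ that rejects $Y^-$ and accepts at least $\gamma m/2$ members of $Y^+$. Fail if there is none.
   - Append $(h,\phi)$ to the list, and record $\phi$ in all states accepted by $h$.
3. Return the following predictor. On input $S$, it starts with no facts and reads the list once, in order. At $(h,\phi)$, it records $\phi$ if $h$ accepts the current state and the argument of $\phi$ is expressed and still unlabelled. It labels the remaining expressed arguments $\mathsf{un}$.

**Theorem 4 (One third or almost all).** *The following statements are equivalent.*

*(a) DNF is PAC learnable in polynomial time.*

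*(b) Some algorithm, given a stream from any distribution $P$ with a source, returns with probability at least $1-\delta$ a predictor with $M^=(H,P)\ge1-\varepsilon$, in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$.*

*(c) For some constant $c\ge1$, some algorithm, given a stream from any distribution $P$ with a nearly acyclic source on $n\ge2$ arguments, returns with probability at least $2/3$ a predictor with $M(H,P)\ge1/3+n^{-c}$, in time $\mathrm{poly}(n)$.*

*Proof.* *(a) implies (b).* In Algorithm 2, all states remain sound, because $h$ rejects every state in which $\phi$ is false.

Suppose that more than $\varepsilon m/2$ states are unfinished. By Lemma 4, one of the at most $2n^2$ rules of the source yields a new fact $\phi$ in at least $\gamma m$ states. Its premise is false wherever $\phi$ is false. So Lemma 6 applies to $\phi$, with $N=3n$.

Each iteration records at least $\gamma m/2$ new facts, out of at most $nm$. There are thus at most $2n/\gamma$ iterations. By repetition, we make the total failure probability at most $\delta/2$.

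The returned predictor reproduces the final states of the observations, so it is entirely correct on a fraction at least $1-\varepsilon/2$ of them. It is described by $b=\mathrm{poly}(n,1/\varepsilon,\log m)$ bits. By the Chernoff bound, a fixed predictor with $M^=<1-\varepsilon$ performs this well with probability at most $e^{-\varepsilon m/8}$.

Since $b$ is only polylogarithmic in $m$, some $m=\mathrm{poly}(n,1/\varepsilon,1/\delta)$ satisfies $m\ge(8/\varepsilon)(b+\ln(2/\delta))$. A union bound over the $2^b$ descriptions proves (b).

*(b) implies (c).* Take $\varepsilon=1/6$, $\delta=1/3$ and $c=1$.

*(c) implies (a).* Let $f=t_1\vee\dots\vee t_k$ be an unknown DNF on $d\ge1$ variables, and put $t_{k+j}=t_j$. Consider the ring of order $k$ with

$$\mathcal B_j=\{b_{j,i,e}:1\le i\le d,\ e\in\{0,1\}\},\qquad\mathcal C_j=\{c_j\},$$

where $b_{j,i,e}\rightsquigarrow c_j$ iff setting variable $i$ to $e$ falsifies a literal of $t_j$. It has $n=4+2k(2d+1)$ arguments. Put $\alpha=n^{-c}$.

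For inputs $x,x'$, let $S(x,x')$ contain all singleton layers, the arguments $b_{j,i,x_i}$ for $j\le k$, and the arguments $b_{j,i,x'_i}$ for $j>k$. This set opens $j\le k$ iff $t_j(x)=1$, and opens $j>k$ iff $t_j(x')=1$.

If $\Pr_D[f=1]$ differs from $1/2$ by at least $\alpha/4$, a constant hypothesis has error at most $1/2-\alpha/4$. Otherwise we can efficiently sample the distributions $D^+$ and $D^-$ of positive and negative examples.

Choose $y\in\{0,1,2\}$ uniformly, and draw $(x,x')$ from $D^-\times D^-$, $D^+\times D^-$ or $D^-\times D^+$, respectively. Then $S(x,x')$ has type $y$. By Lemma 1, the labellings $\Lambda_y(S(x,x'))$ form a stream with a nearly acyclic source, and we can generate it without knowing $f$. With probability at least $2/3$, statement (c) supplies a predictor $H$ with $M\ge1/3+\alpha$.

Choose uniformly a role, that is, a singleton layer or a pair $(j,i)$. Let $g(x,x')$ be the unique $y$ for which $\Lambda_y$ gives this role the label predicted by $H$ on $S(x,x')$. Write $\Pr_y$ for probability conditional on $y$, including the choice of role. We have

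$$\sum_{y=0}^2\Pr\nolimits_y[g=y]\ge1+3\alpha,\qquad\sum_{y=0}^2\Pr\nolimits_0[g=y]=1 .$$

Subtracting gives

$$\sum_{y=1}^2\big(\Pr\nolimits_y[g=y]-\Pr\nolimits_0[g=y]\big)\ge3\alpha. \tag{2}$$

Now fix a random role and a draw $x^\circ\sim D^-$. With equal probabilities, let $h(x)$ be the indicator of $g(x,x^\circ)=1$ or the indicator of $g(x^\circ,x)=2$. By (2), the advantage $\mathbb E_{D^+}h-\mathbb E_{D^-}h$ has expectation at least $3\alpha/2$. It is therefore at least $\alpha$ with probability at least $\alpha/2$. In that event, $h$ has error at most $1/2-\alpha/2+\alpha/4$ under $D$.

Generate polynomially many such candidates, each within a polynomial time bound, and add the two constants. Select the best on fresh examples. With high probability, its error is at most $1/2-\alpha/8$. This is a distribution-free weak learner for DNF with inverse polynomial advantage. Schapire's theorem [20] states that any such polynomial-time learner yields a polynomial-time PAC learner, which proves (a). □

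Assumption (a) enters Algorithm 2 only through Lemma 5. Replacing that step gives an unconditional result.

**Corollary 2 (Subexponential prediction).** *For fixed $\varepsilon,\delta>0$ and any distribution with a source, a predictor with $M^=\ge1-\varepsilon$ can be learnt from a stream, with probability at least $1-\delta$, in time $2^{\tilde O(n^{1/3})}$.*

*Proof.* Diakonikolas, Kane and Ren [7] give an algorithm which, for any distribution of labelled points of $\{0,1\}^N$, finds with constant probability a hypothesis whose error exceeds that of the best conjunction by at most $\varepsilon'$. It takes time $2^{\tilde O(N^{1/3}\log(1/\varepsilon'))}$.

In Lemma 5, label $Q^+$ by $1$ and $Q^-$ by $0$, and mix them evenly. The conjunction $\kappa$ has error at most $(1-\beta)/2$. Taking $\varepsilon'=\beta/4$ therefore gives advantage at least $\beta/2$. For $N=3n$ and $\beta=\varepsilon/(8n^2)$, the time and the circuit size are $2^{\tilde O(n^{1/3})}$. The proofs of Lemma 6 and of Theorem 4(b) add only polynomial overhead in this bound. □

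## 7. CONCLUSION

We have located the computational limits of the learning problem of Riveret and Governatori under arbitrary distributions. Acyclic sources can be explained efficiently, with no need to wait for special labellings. One additional attack makes it NP-hard to explain more than a fraction $1/3+\varepsilon$ of the labels, even when a perfect explanation exists. For arbitrary predictors there is no intermediate level of worst-case performance in polynomial time. Either almost all labellings can be predicted exactly, or no inverse polynomial advantage over guessing can be guaranteed, according to whether DNF is learnable.

Our hard distributions correlate the expressed arguments strongly, and the results do not settle the case where arguments are expressed independently. The positive results also assume noise-free observations. Both restrictions are natural subjects for further work.
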